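# The Perturbed Histogram Is a Minimax Optimal Release for Convex Lipschitz M-Estimation with Many Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator makes one $\alpha$-differentially private release, $\alpha\le1$, of $n$ i.i.d. points in $[0,1]^d$. An analyst then minimizes a contrast that the curator did not know. We consider contrasts that are Lipschitz in both arguments and convex in a bounded parameter of unrestricted dimension. For $d\ge2$, every release and every estimator have worst-case excess risk at least of order $(n\alpha)^{-2/(d+2)}$. This is the exponent that Lei (2011) obtained for a fixed contrast from the perturbed histogram. We match the bound up to a constant using the same histogram and a new estimator, which splits the sample into folds after the release. For $d\ge3$ a new estimator is necessary: minimizing the contrast over any private weighted sample, even one with negative weights, has worst-case excess risk at least of order $(n\alpha)^{-1/d}$. Under quadratic growth, the minimax parameter error is of order $(n\alpha)^{-1/(d+1)}$. Both minimax rates are also determined under $(\alpha,\delta)$-differential privacy for every $\delta$.

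## 1 Introduction

A non-interactive release has to serve analyses that are unknown when it is made. Lei [1] showed that a histogram with Laplace noise serves a large class of M-estimators, at the rate $n^{-1/2}\vee(\sqrt{\log n}/n)^{2/(d+2)}$ for each fixed problem. That paper ends by asking for the best inference procedure given the noisy counts, and for a lower bound that would locate the limits of the method.

We answer both questions for convex Lipschitz contrasts, in the worst case over problems with any number of parameters.

First, no private release improves the exponent $2/(d+2)$ for the excess risk when $d\ge2$. The hard problems have linear contrasts, nearly uniform densities, and about $(n\alpha)^{4/(d+2)}$ parameters. For $d\ge4$ we show that this many parameters are needed, up to logarithmic factors.

Second, the ordinary perturbed histogram attains the bound, with no logarithmic factor and no dependence on the number of parameters. The difficulty is that negative counts destroy convexity, while a high-dimensional parameter can fit the noise. We show that one noisy histogram can be converted exactly into noisy histograms of random folds of the hidden sample. A stochastic gradient method can then read a fresh count each time it returns to a cell.

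Third, for $d\ge3$ the optimal rate cannot be reached by plugging a private weighted sample into the contrast and minimizing. This covers both algorithms of [1] and the usual use of synthetic data.

### 1.1 Related Work

The perturbed histogram is due to [2], and its use for density estimation is studied in [3]. Private synthetic data can approximate a sample to order $(n\alpha)^{-1/d}$ in Wasserstein distance for $d\ge2$, and this is optimal [4, 5]. It gives excess risk $(n\alpha)^{-1/d}$ for $d\ge3$, the best earlier bound we know that is free of the parameter dimension. Recent faster rates concern smoother or more structured queries [6, 7]. The view of one release followed by query-specific estimators is taken in [8] for statistical queries on a finite domain. In [9] many convex problems are solved privately, but the curator sees the losses.

Several of our tools have earlier sources. Hiding the query behind random signs goes back to the separation of interactive from non-interactive mechanisms in [2]. Inequality (1) below is a version of a lemma in [10]. The failure of empirical risk minimization in high dimension is known without privacy [11, 12], and Section 3.4 adapts the construction of [12]. A cost of nonnegative weights for counting queries is proved in [13].

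Our sample splitting is in the spirit of data thinning [14]. The operator that inverts Laplace noise is used for reductions between location models in [15], and a discrete analogue appears in [16]. We apply it to a count whose records are to be assigned to folds. The control variate in our gradient estimate follows [17].

## 2 Preliminaries

Throughout, $0<\alpha\le1$, $n\alpha\ge2$ and $0\le\delta\le1$. Norms are Euclidean unless marked. The positive constants $c,C$, and those implicit in $\asymp$, depend at most on $d$.

### 2.1 Definition of Privacy

**Definition 1** (Differential privacy). A randomized function $Z$ of $D=(X_1,\dots,X_n)$ is $(\alpha,\delta)$-differentially private if
$$\Pr(Z\in E\mid D)\le e^\alpha\Pr(Z\in E\mid D')+\delta$$
for all measurable $E$ and all $D,D'$ differing in one record. When $\delta=0$ it is called $\alpha$-differentially private.

Our lower bounds use privacy only through the next lemma, in which $I$ denotes mutual information.

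**Lemma 2.** *Let $P_+,P_-$ be within total variation distance $\tau$. Let $s$ be a uniform sign, let $D\sim P_s^n$, and let $Z$ be $(\alpha,\delta)$-differentially private. Then*
$$I(s;Z)\le16(n\alpha\tau)^2+6n\delta\tau .$$
*If $\delta=0$, then also $|E(s\mid Z)|\le4n\alpha\tau$ almost surely.*

*Proof.* Put $a=2n\alpha\tau$. Both claims are trivial if $a>1$, so assume $a\le1$.

Fix an event $E$. When the records are drawn from $(1-u)P_-+uP_+$, write $\phi(u)=\Pr(Z\in E)$ and $\phi_i(x)=\Pr(Z\in E\mid X_i=x)$. Privacy gives
$$\sup\phi_i-\inf\phi_i\le(e^\alpha-1)\inf\phi_i+\delta\le2\alpha\phi(u)+\delta .$$
Hence $\phi'(u)=\sum_i\int\phi_i\,d(P_+-P_-)\le a\phi(u)+n\delta\tau$. By Grönwall's inequality, the laws $Q_\pm$ of $Z$ given $s=\pm1$ satisfy
$$Q_+(E)\le e^a\{Q_-(E)+n\delta\tau\}\le(1+2a)Q_-(E)+3n\delta\tau. \tag{1}$$

Let $Q=(Q_++Q_-)/2$ and $\Lambda=E(s\mid Z)$, so that $dQ_\pm=(1\pm\Lambda)\,dQ$. For $E=\{\Lambda>2a\}$, (1) yields
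$$2\int_E\Lambda\,dQ\le2aQ(E)+3n\delta\tau\le\int_E\Lambda\,dQ+3n\delta\tau .$$
Together with the symmetric bound, this gives $\int_{|\Lambda|>2a}|\Lambda|\,dQ\le6n\delta\tau$, which proves the second claim. The first follows from $I(s;Z)\le\int\Lambda^2dQ\le4a^2+6n\delta\tau$. $\square$

### 2.2 The Perturbed Histogram

Partition the data space into cells $B_1,\dots,B_K$, and choose points $a_j$ such that all of $B_j$ lies within distance $\Delta$ of $a_j$. Let $n_j$ be the number of records in $B_j$. The perturbed histogram is
$$\hat n_j=n_j+\xi_j,\qquad 1\le j\le K, \tag{2}$$
where the $\xi_j$ are independent with density $(\alpha/4)e^{-\alpha|\xi|/2}$. It is $\alpha$-differentially private [2]. The cubic grid of bandwidth $1/k$ has $K=k^d$ and $\Delta=\sqrt d/(2k)$.

### 2.3 M-estimators

The records are i.i.d. with density $f$ on $[0,1]^d$. Given a contrast $m(x,\theta)$ and a set $\Theta\subset\mathbf R^p$, put $M(\theta)=\int m(x,\theta)f(x)\,dx$, and let $\theta^*$ minimize $M$ over $\Theta$. The *excess risk* of $\theta$ is $M(\theta)-M(\theta^*)$.

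The mechanism producing $Z$ may not depend on the problem $(f,m,\Theta)$. The estimator $\hat\theta\in\Theta$ may be any randomized function of $(Z,m,\Theta)$.

## 3 Optimal differentially private M-estimators

We use the following conditions.

(C1) $\Theta$ is a compact convex subset of the unit ball of $\mathbf R^p$.

(C2) $m$ is convex in $\theta$, and $|m(x,\theta)-m(x',\theta')|\le\|x-x'\|+\|\theta-\theta'\|$.

(C3) $M(\theta)-M(\theta^*)\ge\frac14\|\theta-\theta^*\|^2$ on $\Theta$.

These are normalized counterparts of conditions (B1)–(B3) in [1]. We require convexity in $\theta$ only, which is what the argument there uses. Condition (C3) is needed only for statements about the parameter error.

Define the minimax risks
$$R_p=\inf_{Z,\hat\theta}\ \sup_{\text{(C1),(C2)}}E\{M(\hat\theta)-M(\theta^*)\},\qquad S_p=\inf_{Z,\hat\theta}\ \sup_{\text{(C1)–(C3)}}E\|\hat\theta-\theta^*\| .$$
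The infima are over all $(\alpha,\delta)$-differentially private releases and all estimators. The suprema are over problems with at most $p$ parameters, and $p=\infty$ allows any finite number.

**Theorem 3.** *With the convention $0^{-1/2}=\infty$,*
$$R_\infty\asymp\min\{(n\alpha)^{-2/(d+2)},\ (n\delta)^{-1/2}\}\qquad(d\ge2),$$
$$S_\infty\asymp\min\{(n\alpha)^{-1/(d+1)},\ (n\delta)^{-1/2}\}\qquad(d\ge1).$$
*In each line, the first term is attained from a perturbed histogram on a cubic grid. When the second is smaller, it is attained by publishing $\lfloor n\delta\rfloor$ random records.*

Thus allowing $\delta>0$ does not improve the rate until it permits publishing enough raw records to solve the problem. Section 3.1 proves the lower bounds, and Sections 3.2 and 3.3 prove the upper bounds.

### 3.1 A lower bound for every release

On the grid of bandwidth $1/k$, with $K=k^d$ and $\kappa=2^{-d}$, define
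$$\psi_j(x)=\mathbf 1(x\in B_j)\prod_{l=1}^d\sin(2\pi kx_l),\qquad\Psi_v=\sum_{j=1}^Kv_j\psi_j .$$
Each $\psi_j$ vanishes on the boundary of its cell, and
$$|\psi_j|\le1,\quad\int\psi_j=0,\quad\int|\psi_j|\le\frac1K,\quad\int\psi_j^2=\frac\kappa K,\quad\operatorname{Lip}(\Psi_v)\le2\pi k\|v\|_\infty. \tag{3}$$

We divide the cells into $r$ regions and give each region its own parameter. The Lipschitz condition in $x$ limits the oscillation of the contrast within a cell to order $1/k$. At that size, the Lipschitz condition in $\theta$ leaves room for $r=k^2$ parameters. This is the source of the 2 in $d+2$.

**Theorem 4** (Lower bound). *Let $k,r$ be positive integers with $rk^d\ge(n\alpha)^2$ and $r\ge n\delta$.*

*(a) If $d\ge2$ and $r\le k^2$, then $R_r\ge c/k$.*

*(b) If $r\le k$, then $S_r\ge c/\sqrt k$.*

*Proof.* In both cases $r\le K$. Choose disjoint sets $A_1,\dots,A_r$ of $\lfloor K/r\rfloor$ cells each. Draw independent uniform sign vectors $\omega\in\{\pm1\}^K$ and $s\in\{\pm1\}^r$. Set $v_j=s_i\omega_j$ for $j\in A_i$, and $v_j=\omega_j$ on the remaining cells. The density is
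$$f=1+\Psi_v/60 .$$
The contrast will depend on $\omega$ but not on $s$.

*The release says little about each $s_i$.* We have
$$I(s_i;Z,\omega)\le I(s_i,\omega_{A_i};Z\mid s_{-i},\omega_{A_i^c})=I(v_{A_i};Z\mid v_{A_i^c})\le\sum_{j\in A_i}I(v_j;Z\mid v_{-j}).$$
The inequalities use the chain rule and independence of the signs. The equality holds because the law of $Z$ depends only on $v$, which is uniform.

By (3), flipping $v_j$ changes $f$ by at most $1/(60K)$ in total variation. Lemma 2 therefore gives
$$I(s_i;Z,\omega)\le\frac{16(n\alpha)^2}{3600\,rK}+\frac{n\delta}{10\,r}<\frac18 .$$
By Fano's inequality, every randomized function $\hat\theta$ of $(Z,\omega)$ has $\Pr(s_i\hat\theta_i\le0)\ge1/4$. So $H=\#\{i:s_i\hat\theta_i\le0\}$ satisfies $EH\ge r/4$.

*The contrasts.* For $\gamma,b>0$ with $\gamma b=1/(2\pi k)$, let $\Theta=[-b,b]^r$ and
$$m_0(x,\theta)=-\gamma\sum_{i=1}^r\theta_i\sum_{j\in A_i}\omega_j\psi_j(x).$$
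This function is 1-Lipschitz in $x$ by (3). It is $\gamma$-Lipschitz in $\theta$ because the cells are disjoint. Its mean is $-\gamma\lambda\langle s,\theta\rangle$, where
$$\lambda=\frac{\kappa\lfloor K/r\rfloor}{60K}\in\Big[\frac\kappa{120r},\frac\kappa{60r}\Big].$$

For (a), take $m=m_0$ and $b=r^{-1/2}$. Then $\gamma\le1$, so (C1) and (C2) hold. The excess risk is $\gamma\lambda\sum_i(b-s_i\hat\theta_i)\ge\gamma b\lambda H$, whose expectation is at least $c/k$.

For (b), take $m=m_0+\|\theta\|^2/4$, with $\gamma=\sqrt{r/(2\pi k)}<1/2$ and $b=\gamma/r$. Then (C1) and (C2) hold. The minimizer $\theta^*=2\gamma\lambda s$ is interior to $\Theta$, and (C3) holds with equality. Moreover
$$\|\hat\theta-\theta^*\|\ge r^{-1/2}\|\hat\theta-\theta^*\|_1\ge2\gamma\lambda r^{-1/2}H,$$
whose expectation is at least $c/\sqrt k$.

In both cases, the worst-case risk is at least its average over $(\omega,s)$. $\square$

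The lower bounds in Theorem 3 follow. For $R_\infty$, take $k=\lceil(n\alpha)^{2/(d+2)}\vee\sqrt{n\delta}\rceil$ and $r=k^2$. For $S_\infty$, take $k=r=\lceil(n\alpha)^{2/(d+1)}\vee n\delta\rceil$.

*Remark 5.* For $\delta=0$, the choice $r=1$ gives $S_1\ge c(n\alpha)^{-1/d}$. Corollary 6 of [1] states the exponent $2/(d+2)$ for the parameter error of a fixed non-differentiable contrast. For $d\ge3$, no release achieves that exponent uniformly under (C1)–(C3), even with one parameter. The proof in [1] bounds the error in the objective function, and so gives that exponent for the excess risk.

### 3.2 Sample splitting after the release

Fix a finite probability vector $\mu=(\mu_i)$. For an integer $N\ge0$, let $\varphi_N$ be the density of $\mathbf N+\zeta$. Here $\mathbf N\sim\operatorname{Multinomial}(N,\mu)$, and $\zeta$ is an independent vector of i.i.d. centered logistic variables of scale $6/\alpha$.

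**Lemma 6** (Exact splitting). *There are probability densities $q_y$, $y\in\mathbf R$, with the following property. For every integer $N\ge0$, if $y=N+\xi$ with $\xi$ as in (2), then a draw from $q_y$ has marginal density $\varphi_N$.*

The noise level in each fold does not depend on the number of folds.

*Proof.* Put $\beta=\alpha/6\le1/6$, so that $\xi$ has density $(3\beta/2)e^{-3\beta|\xi|}$. The logistic density $\ell$ of scale $1/\beta$ satisfies $|\ell'|\le\beta\ell$ and $|\ell''|\le\beta^2\ell$.

Fix $z$ and let $F(u)=\prod_i\ell(z_i-u_i)$. Then $|\partial_iF|\le\beta F$ and $|\partial_i\partial_{i'}F|\le\beta^2F$ for all $i,i'$. Also $\varphi_N(z)=EF(\mathbf N)$.

Increasing $N$ by one adds a coordinate vector $e_A$ to $\mathbf N$, with $A\sim\mu$. For independent $A,A'\sim\mu$, the second difference is therefore
$$\chi_N:=\varphi_{N+2}-2\varphi_{N+1}+\varphi_N=E\int_0^1\!\!\int_0^1\partial_A\partial_{A'}F(\mathbf N+ue_A+u'e_{A'})\,du\,du'.$$
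It follows that
$$e^{-\beta}\le\varphi_{N+1}/\varphi_N\le e^\beta,\qquad|\chi_N|\le\beta^2e^{2\beta}\varphi_N\le1.4\,\beta^2\varphi_N. \tag{4}$$

Extend $\varphi$ to a real index by
$$\varphi_{N+u}=(1-u)\varphi_N+u\varphi_{N+1}-u^2(1-u)\chi_N\qquad(0\le u\le1),$$
$$\varphi_y=\varphi_0+(\varphi_1-\varphi_0)\,\frac{e^{3\beta y}-1}{3\beta}\qquad(y<0).$$
At each integer $N\ge0$, both one-sided derivatives in the index equal $\varphi_{N+1}-\varphi_N$. Thus $y\mapsto\varphi_y(z)$ is bounded and has a bounded Lipschitz derivative. Using right derivatives at the integers, define
$$q_y=\varphi_y-(3\beta)^{-2}\,\partial_y^2\varphi_y .$$
This is a linear combination of the densities $\varphi_N$ with coefficients summing to one, so it integrates to one.

It is also nonnegative. For $y\in[N,N+1)$, (4) gives $\varphi_y\ge0.8\,\varphi_N$ and
$$(3\beta)^{-2}|\partial_y^2\varphi_y|\le\frac{4|\chi_N|}{9\beta^2}\le0.7\,\varphi_N .$$
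For $y<0$ we have $q_y=\varphi_0-(\varphi_1-\varphi_0)/(3\beta)\ge0$, since $e^\beta-1\le3\beta$.

Finally, two integrations by parts on each side of $N$ give
$$\int\tfrac{3\beta}2\,e^{-3\beta|y-N|}\,q_y(z)\,dy=\varphi_N(z).\qquad\square$$

### 3.3 Algorithm based on the split histogram

Let $g_j(\theta)$ be a measurably chosen subgradient of $m(a_j,\cdot)$ of norm at most one. Let $\Pi$ be the projection onto $\Theta$. Put
$$T=n\vee K,\qquad V=\frac1n+\frac K{(n\alpha)^2}.$$

**Algorithm 1 (M-estimator using the split histogram)**

Input: the perturbed histogram (2), $m$, $\Theta$, and step sizes $\eta_t$.

1. Give fold $i$ probability $\mu_i=2^{-i-2}$ for $0\le i\le T$, and give the remaining probability to one unused fold. Independently for each cell $j$, draw $(Y_{ij})_i$ from $q_{\hat n_j}$.
2. Set $\hat w_{ij}=Y_{ij}/(n\mu_i)$ and $W=\sum_j|\hat w_{0j}|$. Fix any $\theta_1\in\Theta$.
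3. For $t=1,\dots,T$, do the following.
   - Draw $I_t=j$ with probability $|\hat w_{0j}|/W$. Independently, draw $J_t$ uniformly from $\{1,\dots,T\}$.
   - With $i_t(j)=1+\#\{t'<t:J_{t'}=j\}$, compute
$$G_t=W\operatorname{sgn}(\hat w_{0I_t})\,g_{I_t}(\theta_t)+T\sum_{j=1}^K\mathbf 1(J_t=j)\,(\hat w_{i_t(j),j}-\hat w_{0j})\,g_j(\theta_t).$$
   - Set $\theta_{t+1}=\Pi(\theta_t-\eta_tG_t)$.
4. Output $\bar\theta=T^{-1}\sum_{t\le T}\theta_t$ and $\theta_{T+1}$.

Fold 0 provides a pilot gradient, and the second term of $G_t$ corrects it with a count that has not been read before. Later folds are exponentially noisier. This is affordable because the number of visits to a cell has bounded exponential moments.

**Theorem 7** (Accuracy of Algorithm 1). *Assume (C1) and (C2). With $\eta_t=1/(T\sqrt V)$,*
$$E\{M(\bar\theta)-M(\theta^*)\}\le2\Delta+C\Big(\frac1{\sqrt n}+\frac{\sqrt K}{n\alpha}\Big).$$
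*If (C3) also holds, then with $\eta_t=16/(t+1)$,*
$$E\|\theta_{T+1}-\theta^*\|^2\le C(\Delta+V).$$
*Here $C$ is an absolute constant.*

*Proof.* Let $w_j=\Pr(X_1\in B_j)$ and $\bar M(\theta)=\sum_jw_jm(a_j,\theta)$. Then $|\bar M-M|\le\Delta$.

By Lemma 6, the table $(Y_{ij})$ has the same law as $(N_{ij}+\zeta_{ij})$. Here $(N_{ij})$ is multinomial with $n$ trials and probabilities $\mu_iw_j$, and the $\zeta_{ij}$ are independent logistic variables. The risk depends only on the law of the table, so we may assume that it was generated in this way.

*Conditional mean of the gradient.* The entries read before step $t$ are
$$\mathcal R_t=\{(i,j):0\le i<i_t(j)\}.$$
Let $\mathcal F_t$ be generated by $(I_{t'},J_{t'})_{t'<t}$ and by the pairs $(N_{ij},\zeta_{ij})$ with $(i,j)\in\mathcal R_t$. Then $\theta_t$ is $\mathcal F_t$-measurable. Put
$$L_t=\sum_{\mathcal R_t}N_{ij},\qquad u_t=\sum_{\mathcal R_t}\mu_iw_j\le\frac12,\qquad\rho_t=\frac{n-L_t}{n(1-u_t)}\in[0,2].$$

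The $J$'s are independent of the table, and the $I$'s depend on it only through fold 0. Hence, given $\mathcal F_t$, the unread counts are multinomial with $n-L_t$ trials and probabilities $\mu_iw_j/(1-u_t)$, and the unread noises have mean zero. So $E(\hat w_{i_t(j),j}\mid\mathcal F_t)=\rho_tw_j$. The pilot terms cancel in expectation, and we obtain
$$E(G_t\mid\mathcal F_t)=\rho_t\sum_jw_j\,g_j(\theta_t). \tag{5}$$

The events $\mathcal E_t=\{L_t\le3n/4\}\in\mathcal F_t$ decrease in $t$, and $\rho_t\ge1/4$ on $\mathcal E_t$. The unused fold has probability at least $1/2$, so Hoeffding's inequality gives $\Pr(\mathcal E_{T+1}^c)\le e^{-n/8}$.

*Second moment of the gradient.* Each $\zeta_{ij}$ has variance $12\pi^2/\alpha^2$. Therefore
$$E(\hat w_{ij}-w_j)^2\le C\,4^i\Big(\frac{w_j}n+\frac1{(n\alpha)^2}\Big).$$
The variable $i_t(j)-1$ is $\operatorname{Binomial}(t-1,1/T)$ and independent of the table. Thus $E\,4^{i_t(j)}\le4e^3$, and
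$$\sum_jE(\hat w_{i_t(j),j}-\hat w_{0j})^2\le CV .$$
Also $W\le1+\sum_j|\hat w_{0j}-w_j|$, so $EW^2\le2+CKV$. Since $K\le T$ and $TV\ge1$,
$$E\|G_t\|^2\le2EW^2+2T\sum_jE(\hat w_{i_t(j),j}-\hat w_{0j})^2\le CTV. \tag{6}$$

*Excess risk.* For fixed $\theta\in\Theta$, nonexpansiveness of $\Pi$, convexity and (5) give
$$E(\|\theta_{t+1}-\theta\|^2\mid\mathcal F_t)\le\|\theta_t-\theta\|^2-2\eta_t\rho_t\{\bar M(\theta_t)-\bar M(\theta)\}+\eta_t^2E(\|G_t\|^2\mid\mathcal F_t). \tag{7}$$
Let $\theta$ minimize $\bar M$, take $\eta_t=1/(T\sqrt V)$, and sum over $t$. By (6),
$$E\sum_{t\le T}\rho_t\{\bar M(\theta_t)-\min\bar M\}\le CT\sqrt V .$$
Every summand is nonnegative, and every $\rho_t$ is at least $1/4$ on $\mathcal E_{T+1}$. Off that event we use $\bar M-\min\bar M\le2$. Convexity now gives
$$E\bar M(\bar\theta)-\min\bar M\le C\sqrt V+2e^{-n/8}.$$
Since $e^{-n/8}\le C/n$ and $|\bar M-M|\le\Delta$, the first claim follows.

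*Parameter error.* Under (C3), on $\mathcal E_t$ we have
$$\rho_t\{\bar M(\theta_t)-\bar M(\theta^*)\}\ge\tfrac1{16}\|\theta_t-\theta^*\|^2-4\Delta .$$
Let $x_t=E\{\|\theta_t-\theta^*\|^2\,\mathbf 1(\mathcal E_t)\}$. Since $\mathcal E_{t+1}\subset\mathcal E_t$, (6) and (7) imply
$$x_{t+1}\le(1-\eta_t/8)\,x_t+8\eta_t\Delta+C\eta_t^2TV .$$
With $\eta_t=16/(t+1)$, this gives
$$t(t+1)x_{t+1}\le(t-1)t\,x_t+128\,t\Delta+CTV .$$
Summing yields $x_{T+1}\le64\Delta+CV$. The event $\mathcal E_{T+1}^c$ contributes at most $4e^{-n/8}\le CV$. $\square$

*Proof of the upper bounds in Theorem 3.* Apply Theorem 7 on the cubic grid. Take $k=\lceil(n\alpha)^{2/(d+2)}\rceil$ for the excess risk and $k=\lceil(n\alpha)^{2/(d+1)}\rceil$ for the parameter error. The sampling terms are absorbed because $\alpha\le1$ and, respectively, $d\ge2$ and $d\ge1$.

If $(n\delta)^{-1/2}$ is the smaller term, then $n\delta>1$. Publish $T=\lfloor n\delta\rfloor$ records chosen uniformly without replacement. Any given record appears with probability at most $\delta$, so this release is $(0,\delta)$-differentially private. The published records are i.i.d. from $f$. Let $G_t$ be a subgradient of norm at most one at the $t$-th record. Then (6) and (7) hold with $V=1/T$, $\rho_t=1$ and $\bar M=M$. The last two steps of the preceding proof apply with $\Delta=0$ and no exceptional event. $\square$

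### 3.4 The limit of plug-in estimators

A *weighted release* is a private finite signed measure $\hat\nu$ on $[0,1]^d$ with nonzero total mass. Its *plug-in estimators* are the global minimizers of $\int m(x,\theta)\,d\hat\nu(x)$ over $\Theta$. Synthetic data sets and both algorithms of [1] are of this form, once an empty output is replaced by a fixed point mass.

**Theorem 8.** *For every $\alpha$-differentially private weighted release there is a problem satisfying (C1) and (C2), with $p\le Cn\alpha$, on which the following holds. With probability at least $c$, every plug-in estimator has excess risk at least $c(n\alpha)^{-1/d}$.*

The contrast in the proof has two parts. One punishes a release with substantial negative weight, and the other punishes a release without it.

*Proof.* Use (3) with $k=\lceil(32n\alpha/\kappa)^{1/d}\rceil$. Draw $v$ uniformly from $\{\pm1\}^K$ and let $f=1+\Psi_v/2$.

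There are unit vectors $e_\sigma\in\mathbf R^{200K}$, indexed by $\sigma\in\{\pm1\}^K$, with pairwise inner products at most $1/8$. Indeed, normalized random sign vectors fail with probability at most $4^Ke^{-200K/128}<1$. Let
$$\Theta=\{(\theta_0,\theta'):|\theta_0|\le\tfrac12,\ \|\theta'\|\le\tfrac12\},$$
$$m(x,\theta)=\frac1{2\pi k}\Big[\theta_0\Big(\frac\kappa4-\Psi_v(x)\Big)+\sum_\sigma\Big(\langle e_\sigma,\theta'\rangle-\frac38\Big)_+\big(2+\Psi_\sigma(x)\big)\Big].$$
For $\sigma\ne\sigma'$ we have $\|e_\sigma+e_{\sigma'}\|\le3/2$, so at most one term of the sum is nonzero at any $\theta$. Together with (3) and $1\le2+\Psi_\sigma\le3$, this gives (C2). Since $\int f\Psi_v=\kappa/2$, the point $(1/2,0)$ minimizes $M$.

Write $\hat\nu(g)=\int g\,d\hat\nu$. There are two cases.

*Case 1: $\sum_j|\hat\nu(\psi_j)|>2\hat\nu(1)$.* Then $\hat\nu(2+\Psi_\sigma)<0$ for some $\sigma$. Every plug-in estimator therefore has $\theta'$ equal to one of the points $e_\sigma/2$, and its excess risk is at least $1/(16\pi k)$. In this case set $u_j=0$ for all $j$.

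*Case 2: $\sum_j|\hat\nu(\psi_j)|\le2\hat\nu(1)$.* Then $\hat\nu(1)>0$, and we set $u_j=\hat\nu(\psi_j)/\hat\nu(1)$. If $\sum_jv_ju_j<\kappa/4$, every plug-in estimator has $\theta_0=-1/2$, and its excess risk is at least $\kappa/(8\pi k)$.

Let $U=\sum_jv_ju_j$. Since $\kappa\le1/2$, in both cases the event $U<\kappa/4$ forces excess risk at least $\kappa/(8\pi k)$.

The vector $u$ is a function of $\hat\nu$ with $\|u\|_1\le2$. Lemma 2 with $\tau=1/(2K)$ gives
$$|E(v_j\mid\hat\nu,v_{-j})|\le2n\alpha/K\le\kappa/16 .$$
Hence $EU\le\kappa/8$. As $U\ge-2$, it follows that $\Pr(U<\kappa/4)\ge\kappa/17$. The same bound then holds for some fixed $v$. $\square$

For $d\ge3$ this rate is sharp among plug-in methods. Theorem 1.1 of [5] gives private synthetic data within expected 1-Wasserstein distance $C(n\alpha)^{-1/d}$ of the empirical measure. The empirical measure is within expected distance $Cn^{-1/d}$ of the population [18]. Under (C2), the plug-in excess risk is at most twice the sum of these distances.

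## 4 Practical Aspects

### 4.1 Complexity and Flexibility

Algorithm 1 asks nothing new of the curator and can be run on a histogram that has already been published. It uses at most $2(n\vee K)$ subgradient evaluations and $n\vee K$ projections.

The splitting step can be done by rejection sampling, because (4) gives $q_y\le2\varphi_N$ for $N=\lfloor y\rfloor\vee0$. The value $\varphi_N(z)$ is $N!$ times the coefficient of $x^N$ in
$$\prod_i\sum_{a=0}^N\frac{(\mu_ix)^a}{a!}\,\ell(z_i-a),$$
so it can be computed with polynomially many arithmetic operations.

The excess risk bounds extend to arbitrary distributions on a metric space of records, including mixed continuous and categorical data. Take $\delta=0$ and integers $K\ge k^2$. The constants below are absolute.

- If $K$ balls of radius $1/k$ cover the space, then $n\ge k\sqrt K/\alpha$ suffices for excess risk $C/k$. This is Theorem 7, whose proof does not use the cube.
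- If the space contains $2K$ points at mutual distance at least $1/k$, then excess risk below $c/k$ requires $n>k\sqrt K/\alpha$.

For the second statement, replace Lebesgue measure by the uniform distribution on these points, and pair them up. Let $\psi_j$ be the difference of the two tent functions of height one and radius $1/(2k)$ centered at the $j$-th pair. Then (3) holds with $\kappa=1$, and the proof of Theorem 4(a) applies with $r=k^2$.

### 4.2 How many parameters are needed

With few parameters, a standard multiscale release beats the exponent $2/(d+2)$. The next result shows that Theorem 4 describes the whole transition when $d\ge4$, up to a logarithmic factor.

**Proposition 9.** *Let $d\ge4$, $\delta=0$ and $1\le p\le(n\alpha)^{4/(d+2)}$. Put $\varepsilon=\{p/(n\alpha)^2\}^{1/d}$. Then*
$$c\,\varepsilon\le R_p\le C\varepsilon\log^{3/2}(n\alpha).$$

*Proof.* The lower bound is Theorem 4(a) with $r=p$ and $k=\lceil1/\varepsilon\rceil$.

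For the upper bound, let $L=\lceil\log_2(1/\varepsilon)\rceil$. Release perturbed histograms of bandwidths $2^{-1},\dots,2^{-L}$, each with budget $\alpha/L$.

Let $m_l(x,\theta)$ be the contrast at the center of the level-$l$ cell containing $x$, where level 0 is the whole cube. The difference $m_l-m_{l-1}$ is constant on level-$l$ cells and bounded by $C2^{-l}$. Estimate its mean from the level-$l$ histogram. Adding these estimates to the level-0 term gives an estimate $\hat M$ of $M$ with bias at most $C\varepsilon$. Minimize $\hat M$ over a $1/(n\alpha)$-net of $\Theta$ whose log-cardinality is at most $u=p\log(3n\alpha)$.

At level $l$, the expected maximal error over the net is at most
$$C2^{-l}\Big\{\frac{L\sqrt{u\,2^{ld}}}{n\alpha}+\sqrt{\frac{u\wedge2^{ld}}n}\Big\}.$$
The first term follows from the sub-Gaussian maximal inequality, after conditioning on the magnitudes of the noises. The second is the smaller of Hoeffding's maximal bound and the bound given by the $\ell_1$ error of the cell frequencies.

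The sum over $l$ is at most $C\varepsilon L\sqrt{u/p}+Cu^{1/2-1/d}n^{-1/2}$. Since $p\le n\alpha$ and $d\ge4$,
$$u^{1/2-1/d}n^{-1/2}\le\varepsilon\sqrt{u/p}\,\Big(\frac p{n\alpha}\Big)^{1/2-2/d}\le\varepsilon\sqrt{u/p}.$$
The excess risk is at most twice the maximum of $|\hat M-M|$ on the net, plus the mesh $1/(n\alpha)\le\varepsilon$. $\square$

## 5 Further Discussions

For convex Lipschitz problems with unrestricted parameter dimension and $d\ge2$, no release improves on the perturbed histogram by more than a constant factor in worst-case excess risk. For $d\ge3$ the analyst's procedure still matters: plug-in minimization cannot beat the exponent $1/d$, while Algorithm 1 attains $2/(d+2)$ from the same counts.

Our lower bounds are minimax statements, so the hard problem changes with $n$. They do not exclude faster convergence for one fixed problem. They also do not cover smaller classes, such as contrasts that are convex in $x$, or contrasts whose gradients are uniformly Lipschitz in $x$ as in Theorems 3 and 4 of [1].

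The upper bounds, like those of [1], concern a contrast chosen independently of the release. We leave open the optimal rate for a sequence of contrasts, each chosen after seeing the earlier fits.
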